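# A short proof of convergence and of the sharp error bound for the proximal gradient algorithm with a cocoercive adjoint mismatch

Claude

*Autonomous unpublished manuscript*

**Abstract.** We revisit the analysis by Chouzenoux, Pesquet, Riddell, Savanier and Trousset of the proximal gradient algorithm for convex penalized least squares in Hilbert space, when the adjoint of the forward operator is inexact. As in their work, the modified gradient is cocoercive and the surrogate adjoints approach a limit with summable errors. We prove weak convergence, whenever a fixed point exists, for their whole range of step-sizes and relaxation parameters. One recursion gives at once the boundedness of the iterates, the convergence of their distance to each fixed point, and the vanishing of the residual. Under strong monotonicity, we also reprove their bound on the distance from the fixed point to a true minimizer. We compute its constant exactly, show that it is attained, and correct the estimate they gave for it.

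## 1. Introduction

A signal observed through a bounded linear operator $H\colon\mathcal H\to\mathcal G$ is commonly estimated from the data $y$ by penalized least squares. Each step of the proximal gradient algorithm (PGA) for this problem applies both $H$ and $H^*$. In tomography, a cheaper backprojector $K$ often takes the place of $H^*$. One must then determine whether the iterates still converge, and how far their limit lies from the intended solution.

For linear iterations, these questions were studied in [1, 2, 3]. Nonsmooth convex penalties were treated by Chouzenoux et al. [4], whose two main results are an error bound [4, Theorem 3.11] and a convergence result [4, Proposition 3.15]. The first uses maximal monotonicity to obtain the fixed point. The second uses a criterion for averagedness and a convergence theorem, both established for neural network structures in [5]. Later works consider other splitting methods [6, 7, 8]. Error bounds based on strong monotonicity appear in [6, Theorem 1.2] and [7, Proposition 3.6].

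The shortest route to convergence that we know in the literature views PGA as an inexact Krasnosel'skiĭ–Mann iteration of an averaged operator [9, 10, 11]. It requires three successive recursions, each handled by a lemma on perturbed monotone sequences [12, Lemma 5.31]. The first, on the distance to a fixed point, gives boundedness and hence summability of the errors. The second, on the squared distance, shows that a weighted series of squared residuals converges; see [7, Lemma 3.7] for these two steps. The third shows that the norm of the residual has a limit, which must then be zero. Another route proves the exact case first and transfers it by comparison with exact orbits restarted at each index [13, 14, 15].

This paper provides:

- a convergence proof in which one recursion replaces these three, with no preliminary bound on the iterates, no series of residuals, and no auxiliary orbits;
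- a short proof of the error bound that does not use maximal monotonicity;
- the exact value $\chi=1/(\nu+\lambda_{\min})$ of the constant in that bound, where $\nu$ and $\lambda_{\min}$ are the moduli defined below and $\nu+\lambda_{\min}>0$.

Both results of [4] are obtained under their original hypotheses, with one necessary correction. The additional estimate $\chi\le 1/(\nu+2\lambda_{\min})$ in [4, (55)] is false whenever $\lambda_{\min}>0$, and the exact value replaces it.

The one-step inequalities we use are classical, and they are reproved below. So is the monotonicity estimate behind the error bound, which we do not claim to shorten. Potentials with a growing weight on the residual are used in [16], and restarting at a late index is the idea of [13, 14]. Our simplification is to restart only the weight and to cap it at $1$. We have not seen this argument elsewhere.

Section 2 collects the background. Section 3 contains the proofs, Section 4 shows that the error bound is sharp, and Section 5 concludes.

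## 2. Preliminaries

### 2.1. Notation and background

Let $\mathcal H\neq\{0\}$ and $\mathcal G$ be real Hilbert spaces. Scalar products are written $\langle\cdot\mid\cdot\rangle$, and $\|\cdot\|$ denotes both vector and operator norms. Let $g\colon\mathcal H\to\left]-\infty,+\infty\right]$ be proper, lower semicontinuous and convex. Fix $\nu\ge0$ such that $g-\frac\nu2\|\cdot\|^2$ is convex. We recall from [12] that

$$
u\in\partial g(p),\ v\in\partial g(q)\quad\Longrightarrow\quad\langle p-q\mid u-v\rangle\ge\nu\|p-q\|^2, \tag{1}
$$

and that, for $\gamma>0$, $\operatorname{prox}_{\gamma g}a$ is the unique point $p$ such that $a-p\in\gamma\partial g(p)$. Thus, if $p=\operatorname{prox}_{\gamma g}a$ and $q=\operatorname{prox}_{\gamma g}b$, then

$$
\langle p-q\mid a-b\rangle\ge(1+\gamma\nu)\|p-q\|^2. \tag{2}
$$

In particular, $\operatorname{prox}_{\gamma g}$ is $(1+\gamma\nu)^{-1}$-Lipschitz.

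We also use Banach's contraction principle and the fact that every bounded sequence in $\mathcal H$ has a weakly convergent subsequence.

### 2.2. The penalized least-squares problem

Given a bounded linear operator $H\colon\mathcal H\to\mathcal G$, data $y\in\mathcal G$ and $\kappa\ge0$, the problem is

$$
\underset{x\in\mathcal H}{\text{minimize}}\quad\frac12\|y-Hx\|^2+g(x)+\frac\kappa2\|x\|^2. \tag{3}
$$

By Fermat's rule [12], $\hat x$ solves (3) if and only if

$$
-H^*(H\hat x-y)-\kappa\hat x\in\partial g(\hat x). \tag{4}
$$

## 3. Analysis in the presence of an adjoint mismatch

### 3.1. Mismatched algorithm

Starting from $x_0\in\mathcal H$, with step-size $\gamma>0$ and relaxation parameters $\theta_n\ge0$, the algorithm reads

$$
x_{n+1}=x_n+\theta_n\Big(\operatorname{prox}_{\gamma g}\big((1-\gamma\kappa)x_n-\gamma K_n(Hx_n-y)\big)-x_n\Big). \tag{5}
$$

The following hypotheses are in force throughout this section.

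**Assumption 3.1.**

(i) $K$ and $(K_n)_{n\in\mathbb N}$ are bounded linear operators from $\mathcal G$ to $\mathcal H$, with $\|K_n-K\|\le\omega_n$ and $\sum_n\omega_n<+\infty$.

(ii) $L=KH+\kappa\,\mathrm{Id}$ is $\eta$-cocoercive for some $\eta>0$, that is, $\langle x\mid Lx\rangle\ge\eta\|Lx\|^2$ for every $x\in\mathcal H$.

**Notation 3.2.** Set

$$
\lambda_{\min}=\inf_{\|x\|=1}\langle x\mid Lx\rangle\ge0,\qquad F=\{x\in\mathcal H\mid Ky-Lx\in\partial g(x)\},
$$

and, for $\gamma>0$,

$$
T_\gamma x=\operatorname{prox}_{\gamma g}(x-\gamma Lx+\gamma Ky),\qquad\tau_\gamma=\frac{\|\mathrm{Id}-\gamma L\|}{1+\gamma\nu}.
$$

By Section 2.1, $T_\gamma$ is $\tau_\gamma$-Lipschitz and its set of fixed points is $F$.

### 3.2. Properties of one iteration

The first lemma serves for the error bound and the second for convergence. The middle inequality in (6) is that of [4, Proposition 3.9].

**Lemma 3.3.** *For every $\gamma\in\left]0,2\eta\right[$,*

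$$
1-\gamma\lambda_{\min}\le\|\mathrm{Id}-\gamma L\|\le\sqrt{1-\gamma\Big(2-\frac\gamma\eta\Big)\lambda_{\min}}\le1-\gamma\Big(1-\frac\gamma{2\eta}\Big)\lambda_{\min}. \tag{6}
$$

*Proof.* Let $\|x\|=1$. The Cauchy–Schwarz inequality gives $\|x-\gamma Lx\|\ge1-\gamma\langle x\mid Lx\rangle$. Expanding the square and using cocoercivity gives $\|x-\gamma Lx\|^2\le1-\gamma(2-\gamma/\eta)\langle x\mid Lx\rangle$. Take suprema over $x$ and use $\sqrt{1-s}\le1-s/2$. ∎

**Lemma 3.4.** *Let $\gamma\in\left]0,2\eta\right[$, $\delta=2-\gamma/(2\eta)$, and $R=\mathrm{Id}-T_\gamma$. For all $x,z\in\mathcal H$,*

$$
2\langle x-z\mid Rx-Rz\rangle\ge\delta\|Rx-Rz\|^2. \tag{7}
$$

*In particular, $R$ is $2$-Lipschitz. Moreover, if $z\in F$, $\theta\in[0,\delta]$ and $u=x-\theta Rx$, then*

$$
\|u-z\|^2\le\|x-z\|^2-\theta(\delta-\theta)\|Rx\|^2\quad\text{and}\quad\|Ru\|\le\|Rx\|. \tag{8}
$$

*Proof.* Set $d=x-z$ and $r=Rx-Rz$. In $T_\gamma x$ and $T_\gamma z$, the arguments of the proximity operator differ by $d-\gamma Ld$ and its values differ by $d-r$. Hence (2) gives $\langle d-r\mid r-\gamma Ld\rangle\ge0$. By cocoercivity,

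$$
2\langle d\mid r\rangle\ge2\|r\|^2-2\gamma\langle r\mid Ld\rangle+2\gamma\eta\|Ld\|^2=\delta\|r\|^2+\frac\gamma{2\eta}\|r-2\eta Ld\|^2.
$$

This proves (7), and $\|r\|\le2\|d\|$ follows since $\delta>1$. Next, (7) yields, for arbitrary $x$ and $z$,

$$
\|d-\theta r\|^2\le\|d\|^2-\theta(\delta-\theta)\|r\|^2.
$$

For $z\in F$, this is the first inequality in (8). For $z=u$, we have $d=\theta Rx$ and $d-\theta r=\theta Ru$, which gives the second when $\theta>0$. When $\theta=0$, $u=x$. ∎

Inequality (7) expresses the known $1/\delta$-averagedness of $T_\gamma$ [9, 10], derived here by a direct computation as in [11]. For (8), compare [15, Proposition 2.7].

### 3.3. Fixed points

The next statement is [4, Theorem 3.11], with its constant evaluated.

**Theorem 3.5.** *Suppose that Assumption 3.1(ii) holds and that $\nu+\lambda_{\min}>0$. Then $F$ consists of a single point $\tilde x$, and every solution $\hat x$ to (3) satisfies*

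$$
\|\tilde x-\hat x\|\le\chi\,\|(H^*-K)(H\hat x-y)\|, \tag{9}
$$

*where*

$$
\chi:=\inf_{\gamma\in]0,2\eta[}\frac{\gamma}{1+\gamma\nu-\|\mathrm{Id}-\gamma L\|}=\frac1{\nu+\lambda_{\min}}. \tag{10}
$$

*Proof.* For every $\gamma\in\left]0,2\eta\right[$, (6) gives

$$
0<\nu+\Big(1-\frac\gamma{2\eta}\Big)\lambda_{\min}\le\frac{1+\gamma\nu-\|\mathrm{Id}-\gamma L\|}\gamma\le\nu+\lambda_{\min}. \tag{11}
$$

Thus $\tau_\gamma<1$, and $F$ is a singleton by Banach's principle. The two bounds in (11) meet as $\gamma\downarrow0$, which proves (10).

Set $e=(H^*-K)(H\hat x-y)$ and $d=\tilde x-\hat x$. We have $Ky-L\tilde x\in\partial g(\tilde x)$, while (4) reads $Ky-L\hat x-e\in\partial g(\hat x)$. By (1), $\langle d\mid e-Ld\rangle\ge\nu\|d\|^2$. Therefore

$$
(\nu+\lambda_{\min})\|d\|^2\le\langle d\mid e\rangle\le\|d\|\,\|e\|,
$$

and (9) follows. ∎

**Remark 3.6.** Existence by contraction is the classical argument for variational inequalities [17]. The last step is the usual strong monotonicity estimate, applied to another mismatched method in [6]. The limit in (11) is the formula for the logarithmic norm of $-L$ [18].

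### 3.4. Convergence result

The following theorem contains [4, Proposition 3.15].

**Theorem 3.7.** *Suppose that Assumption 3.1 holds and that $F\ne\varnothing$. Let $\gamma\in\left]0,2\eta\right[$ and $\delta=2-\gamma/(2\eta)$. Let $(\theta_n)_{n\in\mathbb N}$ lie in $[0,\delta]$ and satisfy $\sum_n\theta_n(\delta-\theta_n)=+\infty$. Then the iterates (5) have the following properties.*

(i) *$(x_n)_{n\in\mathbb N}$ converges weakly to some $\tilde x\in F$.*

(ii) *If $\nu+\lambda_{\min}>0$, the convergence is strong.*

(iii) *If $\nu+\lambda_{\min}>0$, $K_n\equiv K$, and $0<\underline\theta\le\theta_n\le1$ for every $n$, then*

$$
\|x_n-\tilde x\|\le\rho^n\|x_0-\tilde x\|,\qquad\text{where }\rho=1-\underline\theta(1-\tau_\gamma)<1.
$$

*Proof.* (i): Set $R=\mathrm{Id}-T_\gamma$ and $\sigma_n=\theta_n(\delta-\theta_n)$. Fix $z\in F$ and define, for $t\in[0,1]$,

$$
V_t(x)=\sqrt{1+\|x-z\|^2+t\|Rx\|^2}.
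$$

This is the norm of $(1,x-z,\sqrt t\,Rx)$ in $\mathbb R\times\mathcal H\times\mathcal H$. Since $R$ is $2$-Lipschitz, $V_t$ is $3$-Lipschitz.

Let $u_n=x_n-\theta_nRx_n$, the point that (5) would produce with $K$ in place of $K_n$. Since $\operatorname{prox}_{\gamma g}$ is nonexpansive,

$$
3\|x_{n+1}-u_n\|\le3\gamma\theta_n\omega_n\|Hx_n-y\|\le\varepsilon_nV_0(x_n),
$$

where $\varepsilon_n=3\gamma\theta_n\omega_n(\|H\|+\|Hz-y\|)$ is summable. If $s,t\in[0,1]$ and $s\le t+\sigma_n$, then (8) gives $V_s(u_n)\le V_t(x_n)$. For such $s$ and $t$, we deduce that

$$
V_s(x_{n+1})\le(1+\varepsilon_n)V_t(x_n). \tag{12}
$$

Fix $m\in\mathbb N$ and, for $n\ge m$, set $t_n=\min\{1,\sum_{k=m}^{n-1}\sigma_k\}$. Then $t_m=0$, $t_{n+1}\le t_n+\sigma_n$, and $t_n=1$ for all large $n$. Iterating (12) with these weights yields

$$
\limsup_{n\to\infty}V_1(x_n)\le\exp\Big(\sum_{k\ge m}\varepsilon_k\Big)V_0(x_m)<+\infty.
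$$

Taking the lower limit in $m$, we obtain

$$
\limsup_{n\to\infty}V_1(x_n)\le\liminf_{n\to\infty}V_0(x_n). \tag{13}
$$

But $V_0\le V_1$, so $V_0(x_n)$ and $V_1(x_n)$ converge to the same finite limit. Consequently, $\|x_n-z\|$ converges for every $z\in F$, and

$$
\|Rx_n\|^2=V_1(x_n)^2-V_0(x_n)^2\to0.
$$

We conclude by Opial's argument [19]. Let $w$ be the weak limit of a subsequence. Along it, $x_n-w$ tends weakly to $0$ and $Rx_n-Rw$ tends strongly to $-Rw$. Passing to the limit in (7) gives $\delta\|Rw\|^2\le0$, so $w\in F$. If $w'$ is another such limit, then

$$
2\langle x_n\mid w-w'\rangle=\|x_n-w'\|^2-\|x_n-w\|^2+\|w\|^2-\|w'\|^2
$$

converges. Evaluating its limit along the two subsequences gives $\langle w\mid w-w'\rangle=\langle w'\mid w-w'\rangle$, that is, $w=w'$. The bounded sequence $(x_n)_{n\in\mathbb N}$ thus has exactly one weak sequential cluster point, and it converges weakly to that point.

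(ii): By (11), $\tau_\gamma<1$. Moreover, $\|x_n-\tilde x\|\le\|Rx_n\|+\tau_\gamma\|x_n-\tilde x\|$, and $Rx_n\to0$.

(iii): Here $x_{n+1}=(1-\theta_n)x_n+\theta_nT_\gamma x_n$, so

$$
\|x_{n+1}-\tilde x\|\le(1-\theta_n+\theta_n\tau_\gamma)\|x_n-\tilde x\|\le\rho\|x_n-\tilde x\|.\qquad∎
$$

**Remark 3.8.** By (6), $\tau_\gamma\le\sqrt{1-\gamma(2-\gamma/\eta)\lambda_{\min}}$. The factor $\rho$ is therefore no larger than the one in [4, (82)]. Statement (iii) also covers the case $\lambda_{\min}=0<\nu$.

## 4. Example: sharpness of the error bound

### 4.1. Problem statement

Let $\mathcal H=\mathcal G=\mathbb R$, $H=1$, $y=0$ and $\kappa=0$. Take $g(x)=\frac\nu2x^2-x$ with $\nu\ge0$, and $K=k>0$ with $k\ne1$. Then $L=k$ is $1/k$-cocoercive and $\lambda_{\min}=k$. The hypotheses of Theorem 3.5 and of [4, Theorem 3.11] are satisfied.

### 4.2. Results

The minimizer is $\hat x=1/(1+\nu)$ and the fixed point is $\tilde x=1/(k+\nu)$. Hence

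$$
|\tilde x-\hat x|=\frac{|1-k|}{(k+\nu)(1+\nu)}=\frac{|(H^*-K)(H\hat x-y)|}{\nu+\lambda_{\min}}>0.
$$

Equality holds in (9), so $\chi$ cannot be replaced by $1/(\nu+2\lambda_{\min})$. For $\nu=0$ and $k=2$, the error is $1/2$, whereas that constant would bound it by $1/4$.

The extra factor $2$ arises in [4, (64)], where the bound on $\|\mathrm{Id}-\gamma L\|^2$ is used as a bound on $\|\mathrm{Id}-\gamma L\|$. Inequality [4, (54)], with $\chi$ defined as an infimum, is correct and coincides with (9).

## 5. Conclusion

Under the hypotheses of [4], the convergence of the mismatched PGA follows from one completed square, the recursion (12), and Opial's argument. Raising the weight on the residual from $0$ to $1$ leads to (13), which gives the convergence of the distances and the vanishing of the residual together. When $\nu+\lambda_{\min}>0$, the error caused by the mismatch is controlled by the sharp constant $1/(\nu+\lambda_{\min})$.
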